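# Response Time Bounds for DAG Tasks from Executions Without Contention

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2022, He et al. improved Graham's response time bound for a DAG task by using several long paths of the graph. This paper asks how much of the delay caused by a work-conserving scheduler on identical cores can be read from executions on unlimited cores, where no vertex ever waits. We show that the paths in their bound can be replaced by the *virtual paths* of such executions, provided the result is maximized over all execution times up to the WCETs. The new bound dominates the optimal multi-path bound.

When preemption and arbitrarily early completion are allowed, it allocates at most $2m-1$ cores to any task that meets its deadline under all work-conserving schedulers on $m$ cores. No rule based on virtual path lengths alone has a better guarantee. In the same model, the minimum core number is NP-hard to approximate within $|V|^{1/4-\gamma}$ for any $\gamma>0$, so the new bound is not computable in polynomial time unless P = NP. We also derive a polynomial-time bound that exploits best-case execution times. It dominates the multi-path bound and, on some tasks, saves an unbounded factor in cores.

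## I. Introduction

This paper concerns the worst-case response time of a DAG (directed acyclic graph) task on identical cores, when the scheduler is only known to be work-conserving. Graham's bound [1] uses the volume and the longest path of the task. He et al. [2] improved it with several long paths, and the best choice of these paths was found in [3].

The proof in [2] relies on *virtual paths*: portions of workload that happen to run sequentially in one execution. Their lengths can be observed by counting busy cores, and [2] closes by suggesting that they might replace real paths. The obstacle is that a scheduler can shift parts of the task against each other, so workload that was sequential when observed may later compete for cores.

We ask what virtual paths reveal when there is no scheduler at all. *Do the executions of a task on unlimited cores determine how many cores it needs under the worst work-conserving scheduler?* In the model of [2] with arbitrary preemption, they do so up to a factor of two. The results are as follows.

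- Every work-conserving execution is bounded by the long-path formula, evaluated on the virtual paths of one execution without contention whose vertices are suitably shortened. The shortening can be limited to a fraction $\eta$, at a cost in the denominator (Theorems 2 and 3).
- With preemption and zero best-case execution times, the resulting core allocation is at most $2m^*-1$, where $m^*$ is the true minimum. In particular, the worst case of any work-conserving scheduler on $2m-1$ cores is no worse than that of processor sharing on $m$ cores. The number $2m-1$ is optimal (Theorems 5 and 6).
- In the same model, no polynomial-time analysis comes within a factor $|V|^{1/4-\gamma}$ of $m^*$ on all tasks, unless P = NP (Theorem 8).
- Best-case execution times give a polynomial-time bound that improves on [3] (Theorem 4).

The bound of Theorem 3 ranges over all execution times, so a few measurements do not certify it. Theorem 7 shows that measuring at the WCETs alone is unsafe.

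Section II discusses earlier work and Section III gives the model. Section IV derives the new bound, and Section V its polynomial-time counterpart. Section VI treats core allocation in multi-task systems. Section VII evaluates the limits of these results, and Section VIII concludes.

## II. Related Work

For one DAG task under any work-conserving scheduler, multi-path bounds were given in [2], [4]. Ueter et al. [5] obtained a bound of the same form using vertex priorities. The bound of [3] dominates all three and is, to our knowledge, the best polynomial-time bound in this setting. Sun et al. [6] compute the exact worst case under list scheduling with an SMT solver. Nasri et al. [7] use best-case execution times while exploring the states of a given scheduler. Both methods search over scheduling decisions, which our analysis eliminates.

The parallelism profile on unlimited cores is a classical object. Brent [8] used it to bound level-by-level schedules. Eager et al. [9] and Sevcik [10] used it to study speedup, and formula (8) for processor sharing belongs to that line of work. Those schedulers preserve the alignment of vertices, which an arbitrary work-conserving scheduler does not.

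For multiple DAG tasks, federated scheduling [11] turns a response time bound into a core allocation. We compare that allocation with the exact minimum for the same task and the same deadline.

## III. Preliminary

### A. Task Model

A task is a DAG $G=(V,E)$. Vertex $v$ has a worst-case execution time (WCET) $c(v)$ and a best-case execution time $b(v)\in[0,c(v)]$. The model of [2], [3] is the case $b=0$. We add a source $v_{src}$ and a sink of zero WCET, and leave them implicit in examples.

We write $pre(v)$ for the predecessors of $v$, $vol(G)$ for the total WCET, and $len(G)$ for the largest total WCET of a path. A *generalized path* $\lambda$ is a vertex set totally ordered by the ancestor relation, and $len(\lambda)$ is its total WCET. Finally, $x^+=\max\{x,0\}$.

### B. Runtime Behavior

An *execution sequence* on $m$ cores fixes execution times $e$ with $b\le e\le c$ and states which vertices execute at each time. Time is continuous, and finitely many preemptions and migrations are allowed. An unfinished vertex is *eligible* once its predecessors have finished. If $e(v)=0$, it then finishes at once.

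The sequence is *work-conserving* if no eligible vertex waits while a core is idle. It starts at time 0, and its *response time* $R$ is the finish time of the sink. Let $R_m$ be the supremum of $R$ over all work-conserving execution sequences on $m$ cores.

### C. The Multi-Path Bound

**Theorem 1** ([2], [3]). *For disjoint generalized paths $\lambda_0,\dots,\lambda_j$ with $j<m$,*

$$R_m\le len(G)+\frac{vol(G)-\sum_{i=0}^{j}len(\lambda_i)}{m-j}.\tag{1}$$

The minimum of (1) over $j$ and the paths is the *multi-path bound*.

**Example 1.** The *comb* of size $p$ has a path $a_1,\dots,a_p$ and leaves $u_1,\dots,u_p$, where $u_i$ has the same predecessor as $a_i$. All WCETs are 1, so $len(G)=p$. No generalized path contains two of $u_1,\dots,u_p,a_p$. Hence (1) needs $p+1$ cores to certify the deadline $p$. Example 3 shows that two cores suffice.

## IV. Response Time Analysis

### A. Virtual Paths of a Free Execution

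**Definition 1** (Free Execution). For $0\le e\le c$, the *free execution* of $e$ runs each vertex $v$ for time $e(v)$ as soon as it is eligible. The number of vertices executing at time $\theta$ is denoted by $n_e(\theta)$.

Following the workload swapping of [2], move the workload at each instant to the cores of lowest index. The workload on core $i=0,1,\dots$ then forms a virtual path of length

$$\ell_i(e)=|\{\theta:n_e(\theta)>i\}|.$$

Thus $\ell_0(e)\le len(G)$ is the response time of the free execution. The workload outside the first $j+1$ virtual paths is

$$X_j(e)=\sum_{v\in V}e(v)-\sum_{i=0}^{j}\ell_i(e)=\int\big(n_e(\theta)-j-1\big)^+\,d\theta.\tag{2}$$

**Lemma 1.** *If at most $j+1$ vertices of $U\subseteq V$ execute at any time in the free execution of $e$, then $X_j(e)\le\sum_{v\notin U}c(v)$.*

*Proof.* The integrand in (2) is at most the number of executing vertices outside $U$. ∎

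### B. Analysis on an Execution Sequence

Fix $\eta\in(0,1]$ and a work-conserving execution sequence on $m$ cores, with execution times $e$ and response time $R$. Cut $[0,R)$ into consecutive *slots* $t=1,2,\dots$ of lengths $\tau_t>0$, in each of which the set of executing vertices is constant.

A slot is *full* if all $m$ cores are busy, and *open* otherwise. Let $F$ and $N$ be the total lengths of the full and open slots, so that $R=N+F$.

A *piece* is the part of one vertex executed in one slot, and $A_t$ is the set of pieces of slot $t$. Piece $x$ *precedes* piece $y$ if it is an earlier piece of the same vertex or belongs to an ancestor of that vertex. In either case $x$ lies in an earlier slot than $y$.

**Lemma 2.** *If slot $t$ is open, then $A_t\neq\varnothing$, and every piece of a later slot is preceded by a piece of $A_t$.*

*Proof.* A vertex that is unfinished during slot $t$ is eligible or has an eligible ancestor. Since a core is idle, all eligible vertices execute. ∎

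**Method Overview.** We replay the pieces without waiting. The pieces of full slots keep their lengths, and we want them to stay concentrated in time, so that they contribute to $X_j$. Removing the waits puts different parts of the task out of step. We track this misalignment with two clocks $h_t\le H_t$. A full slot widens the gap between them. An open slot narrows it, by shortening the pieces that would end last.

**Construction.** Let $h_0=H_0=0$ and process the slots in order. For $x\in A_t$, the new start time $s'(x)$ is the largest $f'(y)$ over the pieces $y$ preceding $x$, or 0 if there are none. Set

$$
\begin{aligned}
\text{full slot:}\quad&h_t=h_{t-1},&&H_t=H_{t-1}+\tau_t;\\
\text{open slot:}\quad&h_t=\min_{x\in A_t}s'(x)+\tau_t,&&H_t=\max\{h_t,\ H_{t-1}+(1-\eta)\tau_t\}.
\end{aligned}
$$

In both cases, the new finish time of $x\in A_t$ is

$$f'(x)=\min\{s'(x)+\tau_t,\ H_t\}.$$

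**Lemma 3.** *For each slot $t$:*

1. *Every $x\in A_t$ satisfies $(1-\eta)\tau_t\le f'(x)-s'(x)\le\tau_t$. In a full slot, $f'(x)-s'(x)=\tau_t$.*
2. *Every piece $y$ of a later slot satisfies $s'(y)\ge h_t$.*
3. *If the slot is open, then $h_t\ge h_{t-1}+\tau_t$, and some piece of $A_t$ occupies exactly $[h_t-\tau_t,h_t)$.*

*Proof.* 1) The clock $H$ never decreases, so all earlier pieces end by $H_{t-1}$. Hence $s'(x)\le H_{t-1}$ and $H_t-s'(x)\ge H_t-H_{t-1}$. This difference equals $\tau_t$ in a full slot and is at least $(1-\eta)\tau_t$ in an open one.

2) In an open slot, both terms defining $f'(x)$ are at least $h_t$, and Lemma 2 applies. In a full slot, the claim is inherited from $t-1$. For $t=0$ it is trivial.

3) The inequality follows from part 2 for $t-1$. A piece minimizing $s'$ has $s'(x)+\tau_t=h_t\le H_t$, so it is not shortened. ∎

Let $e'(v)$ be the total new length of the pieces of $v$. By Lemma 3, $(1-\eta)e\le e'\le e$. The first piece of a vertex starts when all pieces of its ancestors have ended, and its remaining pieces follow without a break. The construction is therefore exactly the free execution of $e'$.

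**Example 2.** Let $m=3$ and $\eta=1$. Take unit vertices $u_1,u_2,u_3,w,y,z$ with edges $u_1\to y$, $y\to z$ and $w\to z$. Execute them in the slots $\{u_1,u_2,u_3\}$, $\{w,y\}$, $\{z\}$, so that $R=3$. The first slot gives $(h_1,H_1)=(0,1)$. The second moves $w$ to $[0,1)$, shortens $y$ to zero and closes the gap. Then $z$ runs in $[1,2)$. The wait of $w$ has become one time unit with four executing vertices.

### C. Lower-Bounding $X_j(e')$

Let $Q$ be the set of times at which a piece of a full slot executes in the free execution of $e'$. A busy-period argument shows that $Q$ is small.

**Lemma 4.** $|Q|\le F/\eta$.

*Proof.* Call an index $t\ge0$ *aligned* if $h_t=H_t$. A *group* is a maximal run of consecutive indices that are not aligned. Every full slot belongs to a group, and every group directly follows an aligned index $t_0$.

Fix a group, and let $F'$ be the total length of its full slots. Define

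$$K_t=h_t+\frac{H_t-h_t}{\eta}=\frac{H_t-(1-\eta)h_t}{\eta}.$$

Then $K_t\ge H_t$ and $K_{t_0}=h_{t_0}$. A full slot raises $K$ by $\tau_t/\eta$. In an open slot of the group we have $H_t\ne h_t$, so $H$ grows by exactly $(1-\eta)\tau_t$. Meanwhile $h$ grows by at least $\tau_t$, so $K$ does not increase.

Hence $H_t\le h_{t_0}+F'/\eta$ throughout the group. By part 2 of Lemma 3, the pieces of the group start no earlier than $h_{t_0}$. They therefore lie in one interval of length $F'/\eta$. Summing over the groups proves the lemma. ∎

**Lemma 5.** *Let $\rho=\ell_0(e')-N$. Then $\rho\ge0$, and for every integer $j\ge0$,*

$$X_j(e')\ge(m-j/\eta)F-\rho.$$

*Proof.* By part 3 of Lemma 3, the intervals $[h_t-\tau_t,h_t)$ of the open slots are disjoint, and each is occupied by a piece of an open slot. They have total length $N$ and lie in $[0,\ell_0(e'))$. Thus $\rho\ge0$, and they cover all of $Q$ except for a length of at most $\rho$.

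The pieces of full slots contribute a further workload $mF$ inside $Q$. Therefore

$$X_j(e')\ge\int_Q(n_{e'}-j-1)\ge mF+(|Q|-\rho)-(j+1)|Q|=mF-j|Q|-\rho.$$

Now apply Lemma 4. ∎

### D. Bound for the DAG Task

**Theorem 2.** *Consider a work-conserving execution sequence on $m$ cores with execution times $e$ and response time $R$. For every $\eta\in(0,1]$ there is a vector $e'$ with $(1-\eta)e\le e'\le e$ such that, for all integers $0\le j\le\eta(m-1)$,*

$$R\le\ell_0(e')+\frac{X_j(e')}{m-j/\eta}.\tag{3}$$

*Proof.* Put $\mu=m-j/\eta$, so that $\mu\ge1$. By Lemma 5,

$$R=N+F\le\ell_0(e')-\rho+\frac{X_j(e')+\rho}{\mu}\le\ell_0(e')+\frac{X_j(e')}{\mu}.\qquad∎$$

One vector $e'$ serves all $j$. We may therefore minimize over $j$ separately in each free execution, which gives the *virtual-path bound*

$$B_m=\sup_{0\le e\le c}\ \min_{0\le j<m}\left\{\ell_0(e)+\frac{X_j(e)}{m-j}\right\}.\tag{4}$$

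**Theorem 3.** *$R_m\le B_m$, and $B_m$ is at most the multi-path bound.*

*Proof.* The first claim is Theorem 2 with $\eta=1$. For the second, use $\ell_0(e)\le len(G)$ and apply Lemma 1 to $U=\lambda_0\cup\dots\cup\lambda_j$. ∎

The gain over (1) arises because both terms of (4) come from the same execution. Shortening vertices may create overlap, but it may also reduce $\ell_0$.

**Example 3.** For the comb, take $m=2$ and $j=1$. Then $\ell_0+X_1=\int_0^{\ell_0}\max\{1,n_e-1\}$. While some leaf executes, the integrand is at most the number of executing leaves. Since $a_i$ and $u_i$ start together, $a_i$ executes without a leaf for at most $(e(a_i)-e(u_i))^+$. The integral is thus at most $\sum_i\max\{e(a_i),e(u_i)\}\le p$, and $B_2=p$.

## V. Computing a Bound from Stable Paths

This section turns Theorem 2 into a polynomial-time bound. We use vertex sets that are sequential in *every* free execution that the theorem can produce. Fix $\eta\in(0,1]$ and let

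$$I_\eta=\{e:(1-\eta)b\le e\le c\}.$$

Write $s_e(v)$ and $f_e(v)$ for the start and finish times of $v$ in the free execution of $e$.

**Definition 2** (Stable Path). For vertices of positive WCET, write $u\lhd v$ if $f_e(u)\le s_e(v)$ for all $e\in I_\eta$. A *stable path* is a set totally ordered by $\lhd$.

The relation $\lhd$ is transitive because $s_e\le f_e$. It is irreflexive because $c\in I_\eta$. It contains the ancestor relation, but a stable path may also contain unrelated vertices, which a scheduler can run in parallel. Let $W_j$ be the largest total WCET covered by $j+1$ stable paths.

To compute $\lhd$, we use the time-separation method of McMillan and Dill [12], with a proof for completeness. Fix $v$ with $c(v)>0$. If $w$ is an ancestor of $v$, let $r(w)$ be the largest sum of $(1-\eta)b$ over the interior vertices of a path from $w$ to $v$. Otherwise let $r(w)=-\infty$. Define $\delta(v_{src})=-r(v_{src})$ and, in topological order,

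$$\delta(w)=\min\Big\{-r(w),\ c(w)+\max_{x\in pre(w)}\delta(x)\Big\}.\tag{5}$$

**Lemma 6.** *For every vertex $u$, $\delta(u)=\max_{e\in I_\eta}\big(f_e(u)-s_e(v)\big)$.*

*Proof.* For $e\in I_\eta$ we have $s_e(v)\ge f_e(w)+r(w)$ and $f_e(w)\le c(w)+\max_{x\in pre(w)}f_e(x)$. By induction, $f_e(u)-s_e(v)\le\delta(u)$.

Conversely, follow maximizing predecessors in (5) back from $u$. This gives a path $v_{src}=w_0,\dots,w_k=u$ with

$$\delta(u)=\min_i\Big\{\sum_{l>i}c(w_l)-r(w_i)\Big\}.$$

Set $e=c$ on this path and $e=(1-\eta)b$ elsewhere. On a longest path from the source to $v$ under $e$, let $w_i$ be the last vertex before $v$ that belongs to our path. Then $s_e(v)\le f_e(w_i)+r(w_i)$, while $f_e(u)\ge f_e(w_i)+\sum_{l>i}c(w_l)$. Hence $f_e(u)-s_e(v)\ge\delta(u)$. ∎

**Theorem 4.** *For every $\eta\in(0,1]$,*

$$R_m\le\min_{0\le j\le\eta(m-1)}\left\{len(G)+\frac{vol(G)-W_j}{m-j/\eta}\right\}.\tag{6}$$

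*For rational data, (6) is computable in polynomial time. Its minimum over any set of values of $\eta$ that includes 1 is at most the multi-path bound.*

*Proof.* The vector $e'$ of Theorem 2 lies in $I_\eta$. Lemma 1, applied to $j+1$ stable paths, gives $X_j(e')\le vol(G)-W_j$. This proves (6). Every generalized path is stable once its zero-WCET vertices are removed, which gives the last claim.

By Lemma 6, $u\lhd v$ exactly when $\delta(u)\le0$. So $\lhd$ can be found with $O(|V|(|V|+|E|))$ operations. By [3, Theorem 2], the largest volume of a given number of disjoint generalized paths in a DAG is computable in polynomial time by minimum-cost flow. Applying this to the DAG of $\lhd$ gives $W_j$. Only $j<|V|$ need be tried. ∎

**Example 4.** Add $x$ independent unit vertices to the comb of size $x^2$, let $b=c/2$, and take the deadline $x^2+x$. With $\eta=1/2$, each $a_i$ takes at least $1/4$ in $I_\eta$, so $u_i\lhd u_{i+4}$. Five stable paths therefore cover the comb. With $j=4$, (6) certifies the deadline on nine cores.

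In contrast, $j+1$ generalized paths leave at least $x^2+x-j$ unit vertices uncovered. So (1) requires $m\ge j+(x^2+x-j)/x\ge x+1$ cores.

## VI. Extension to Multi-Task Systems

Federated scheduling [11] gives each heavy task its own cores. In this section $b=0$, as in [2]. For a task with deadline $D\ge len(G)$, define

$$m^*=\min\{m:R_m\le D\},\qquad\hat m=\min\{m:B_m\le D\}.\tag{7}$$

An analysis that is safe for all work-conserving schedulers must allocate at least $m^*$ cores.

We compare the two numbers through *processor sharing*, the fluid scheduler that runs each of $n$ eligible vertices at speed $\min\{1,m/n\}$. All eligible vertices advance equally fast, so it passes through the same states as the free execution. Its response time is

$$S_m(e)=\int_0^{\ell_0(e)}\max\{1,n_e(\theta)/m\}\,d\theta=\ell_0(e)+\frac{X_{m-1}(e)}{m}.\tag{8}$$

Let $S_m=\sup_{0\le e\le c}S_m(e)$.

**Lemma 7.** *If $b=0$, then $S_m\le R_m$.*

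*Proof.* Cut the free execution of $e$ into intervals with a constant set of executing vertices. Copy each interval that has at most $m$ such vertices.

For an interval of length $\tau$ with $n>m$ vertices, use McNaughton's wrap-around rule [13]: fill the $m$ cores one after another, each for time $n\tau/m$. No vertex overlaps itself, because $\tau\le n\tau/m$.

After each interval, every vertex has made the same progress as in the free execution. At all times either every eligible vertex executes or every core is busy. The sequence is thus work-conserving, and its length is $S_m(e)$. ∎

**Theorem 5.** *If $b=0$, then for every DAG task and every $m\ge1$,*

$$R_{2m-1}\le B_{2m-1}\le S_m\le R_m.$$

*Consequently $m^*\le\hat m\le2m^*-1$ for every deadline $D\ge len(G)$.*

*Proof.* The outer inequalities are Theorem 3 and Lemma 7. For the middle one, choose $j=m-1$ in the definition of $B_{2m-1}$. The denominator becomes $m$, and the expression equals (8). Taking $m=m^*$ gives $\hat m\le2m^*-1$, and Theorem 3 gives $m^*\le\hat m$. ∎

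The deadline is not relaxed in Theorem 5, and it may equal $len(G)$. If $k$ heavy tasks have a safe federated allocation of $M$ cores in total, then (7) allocates at most $2M-k$. By Examples 1 and 3, the multi-path bound has no such guarantee with any constant factor.

## VII. Evaluation of Tightness

This section is analytical and reports no experiments. It examines the factor in Theorem 5, the range of $j$ in Theorem 2, and the cost of computing the allocation.

### A. The Number of Cores

**Theorem 6.** *For every $m\ge2$ there are tasks $G_1$ and $G_2$ with $b=0$, the same deadline, and the same set of sequences $\{(\ell_i(e))_{i\ge0}:0\le e\le c\}$, such that $m^*(G_1)\le m$ and $m^*(G_2)\ge2m-1$.*

*Proof.* Task $G_1$ has a first stage of $m^2$ independent vertices of WCET 1. All of them precede a second stage of $m$ independent vertices of WCET $m-1$. Task $G_2$ consists of independent vertices, $m$ of WCET $m$ and $m^2-m$ of WCET 1. Let $D=2m-1/m$.

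For independent vertices, the lengths $\ell_i$ are the execution times in non-increasing order. So $G_2$ yields exactly the sequences $\ell_0\ge\dots\ge\ell_{m^2-1}\ge0$ with $\ell_0\le m$ and $\ell_m\le1$. In $G_1$, the sequences of the two stages add, and their sum satisfies these conditions. Conversely, any such sequence splits into $\min\{\ell_i,1\}$ for the first stage and $(\ell_i-1)^+$ for the second.

By Graham's bound, the first stage of $G_1$ takes at most $1+(m^2-1)/m$ on $m$ cores. The second takes at most $m-1$. The sum is $D$.

For $G_2$ on $M\le2m-2$ cores, use the WCETs and hold back one long vertex. The others have volume $2m(m-1)$. The wrap-around rule keeps all cores busy with them for time $2m(m-1)/M\ge m$. The held vertex then finishes no earlier than $2m>D$. ∎

A safe rule that sees only the virtual path lengths of free executions must therefore give at least $2m-1$ cores to $G_1$. Moreover, $S_m(G_2)=S_m(G_1)\le D<R_{2m-2}(G_2)$, so the comparison with processor sharing is also tight.

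### B. The Range of Execution Times

Theorem 2 needs $m-1\ge j/\eta$. With somewhat fewer cores, one delay can reproduce itself indefinitely while the perturbed free executions show only a bounded $X_j$. This resembles the domino effects known for processor pipelines [14].

**Theorem 7.** *Let $0\le\eta<1$, $2\le j\le m-1$ and $\eta(m-1)\le(1-\eta)(j-1)$. There are tasks with $X_j(e)\le(m-1)^2$ for all $(1-\eta)c\le e\le c$, for which $R_m-len(G)$ is arbitrarily large. The delay occurs without preemption or early completion.*

*Proof.* Put $q=m-1$, $\beta=1-\eta$ and $\varphi=\beta(j-1)$. The assumptions give $0<q-\varphi\le\beta q$. For an integer $P\ge1$, take:

- a path $x_1,\dots,x_{Pq}$ of unit vertices;
- a path $a_1,\dots,a_P,z$, with $c(a_1)=\beta$, $c(a_p)=q-\varphi$ for $p\ge2$, and $c(z)=Pq$;
- for each $i$, $j-1$ leaves of WCET $\beta$ whose predecessors are $x_i$ and $a_{\lceil i/q\rceil}$;
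- $q$ isolated vertices of WCET $q-\beta$.

Then $len(G)=\beta+(P-1)(q-\varphi)+Pq$.

Consider a free execution with $\beta c\le e\le c$. For $p=\lceil i/q\rceil$,

$$f_e(a_p)\le\beta+(p-1)\beta q\le\beta i\le f_e(x_i).$$

So the leaves of $x_i$ start at $f_e(x_i)$ and finish by the time those of $x_{i+1}$ start. At most $j+1$ non-isolated vertices execute together, and Lemma 1 gives $X_j(e)\le q^2$.

Now use $e=c$ on $m$ cores. Run $x_1,\dots,x_{Pq}$ on one core. On the other $q$ cores, run the isolated vertices and then $a_1$, which finishes at time $q$.

Suppose $a_p$ finishes at time $pq$, where $p<P$. Its $(j-1)q$ leaves are then all eligible. Run them on the $q$ cores for time $\varphi$ while $a_{p+1}$ waits. Then run $a_{p+1}$, which finishes at time $(p+1)q$. A vertex waits only while all cores are busy. After time $Pq$, continue in any non-preemptive work-conserving way.

Vertex $z$ finishes no earlier than $2Pq\ge len(G)+(P-1)\varphi$, and $P$ is arbitrary. ∎

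The thresholds on $m-1$ in Theorems 2 and 7 are $j/\eta$ and $(1-\eta)(j-1)/\eta$. Their ratio tends to 1 as $\eta\to0$ and $j\to\infty$. The case $\eta=0$, $j=2$ shows that evaluating (4) only at $e=c$ is unsafe for every $m\ge3$.

### C. The Cost of Computing the Allocation

Theorem 5 lets us study $m^*$ without reasoning about schedules. We use this to show that the difficulty of evaluating (4) is shared by every analysis of comparable accuracy.

**Theorem 8.** *For every $0<\gamma<1/4$, it is NP-hard to approximate $m^*$ within a factor $|V|^{1/4-\gamma}$, for tasks with $b=0$ and polynomially bounded integer WCETs.*

*Proof.* Let $\Gamma$ be an undirected graph with $k\ge2$ nodes and independence number $\alpha$. For every fixed $\gamma'\in(0,1)$, approximating $\alpha$ within $k^{1-\gamma'}$ is NP-hard [15]. It suffices to construct a task with $O(k^4)$ vertices and

$$k\alpha\le m^*\le6k\alpha.$$

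*Construction.* Put $w=4k$, $g=k^2+1$, $J=wg$ and $D=Jg+2g+1$. For each node $v$ of $\Gamma$, create a path

$$z_{v,0},\ x_{v,1},\ z_{v,1},\ \dots,\ x_{v,J},\ z_{v,J},$$

where each $z$ has WCET 0 and each $x$ has WCET $g$. Add the edges $z_{u,i}\to z_{v,i+w}$ for all nodes $u,v$ and all $0\le i\le J-w$.

For $0\le p<g$, *period* $p$ consists of the indices $i$ with $pw<i\le(p+1)w$. For each node $v$ and each index $i$ in period $p$, add a leaf $y_{v,i}$ of WCET 1. Its predecessors are $z_{v,pw}$ and the vertices $z_{u,i}$ for all neighbors $u$ of $v$.

There are $O(kJ)=O(k^4)$ vertices. Below, $T(v,i)$ denotes the finish time of $z_{v,i}$ in a free execution.

*Lower bound.* Let $U$ be a maximum independent set. Give $x_{u,1},\dots,x_{u,w}$ zero execution time for all $u\notin U$, and use the WCETs elsewhere. Then $T(v,i)=ig$ for $v\in U$, and $T(u,i)=(i-w)^+g$ for $u\notin U$.

The neighbors of a node $v\in U$ lie outside $U$, so its $w$ leaves of period $p$ all start at time $pwg$. Thus $n_e\ge\alpha w$ on $g$ disjoint unit intervals. By (8) and Lemma 7,

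$$R_m\ge Jg-g+g\alpha w/m.$$

If $R_m\le D$, then $\alpha w/m\le4$, that is, $m\ge k\alpha$.

*Upper bound.* Fix any $0\le e\le c$. We first claim that

$$0\le T(v,i)-T(v,i-1)\le g.\tag{9}$$

The path of $v$ gives the left inequality, and $x_{v,i}$ finishes by $T(v,i-1)+g$. The other predecessors of $z_{v,i}$ finish at time 0 if $i=w$. If $i>w$, induction on $i$ gives

$$T(u,i-w)\le T(u,i-1-w)+g\le T(v,i-1)+g.$$

This proves (9).

We have $\ell_0(e)\le\max_uT(u,J)+1\le Jg+1$. Let $\Delta=Jg+1-\ell_0(e)\ge0$, and choose $u$ with $T(u,J)\ge Jg-\Delta$. For every node $v$,

$$T(v,J)\ge T(u,J-w)\ge Jg-\Delta-J.$$

So the $J$ increments (9) of $v$ fall short of $g$ by at most $\Delta+J$ in total. Each increment smaller than 1 falls short by more than $k^2$. Call an index $i$ *short* if its increment is smaller than 1 for some node. There are at most $(\Delta+J)/k$ short indices.

Call $v$ a *peak* of period $p$ if $T(v,pw)>T(u,pw)$ for every neighbor $u$. The peaks of one period form an independent set. Discard the leaf $y_{v,i}$ if $i$ is short or if $v$ is a peak of the period of $i$. At most $(\Delta+J)+\alpha J$ leaves are discarded.

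Let $y_{v,i}$ be a remaining leaf of period $p$. Since $v$ is not a peak, it has a neighbor, and

$$\theta:=\max_{u\text{ adjacent to }v}T(u,i-1)\ge T(v,pw).$$

Hence every leaf $y_{v,i'}$ with $i'<i$ starts by $\theta$ and finishes by $\theta+1$. Since $i$ is not short, $y_{v,i}$ starts no earlier than $\theta+1$. The remaining leaves of each node are therefore sequential.

Together with the $k$ paths, at most $2k$ vertices that were not discarded execute at once. By Lemma 1,

$$X_{2k-1}(e)\le\Delta+(\alpha+1)J.$$

Take $j=2k-1$ and $m=j+2k(\alpha+1)\le6k\alpha$. Then

$$\ell_0(e)+\frac{X_j(e)}{m-j}\le(Jg+1-\Delta)+\Delta+\frac{J}{2k}=D.$$

Since $e$ was arbitrary, Theorem 3 gives $R_m\le B_m\le D$. ∎

By Theorems 5 and 8, the test $B_m\le D$ cannot be decided in polynomial time unless P = NP.

## VIII. Conclusion

This paper bounded the response time of a DAG task under any work-conserving scheduler by the virtual paths of executions without contention. With preemption and arbitrarily early completion, these virtual paths determine the required number of cores up to a factor of two, and this factor is optimal. Polynomial-time analyses, including those based on long paths, must lose a polynomial factor on some tasks unless P = NP. When best-case execution times are known, stable paths improve the multi-path bound in polynomial time.

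Two questions remain open. One is the exact threshold between Theorems 2 and 7. The other is which classes of DAGs allow (4) to be evaluated efficiently.
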